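# Optimal estimation of the scale function and the P-Spline-FIGARCH models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimation of a smooth scale function in long-memory GARCH models is studied. Let the scale function have $q\ge3$ derivatives and let the errors follow a stationary FIGARCH model with $d>q/(2q+1)$. A penalized quasi-likelihood spline estimator is shown to achieve $n^{-q/(2q+1)}$, the optimal rate for independent errors. It is asymptotically equivalent to a P-spline smoother with white noise errors. With the same smoothing parameter, the FIGARCH parameters are estimated as accurately as if the scale were known to be constant. The threshold is sharp: for $d>1/3$ the minimax exponent is $\min\{q/(2q+1),d\}$. For $d<q/(q+1)$, the P-spline smoother of the log-squared returns is slower by a power of $n$, however it is tuned. Under FIEGARCH errors the opposite holds. Long memory slows down every estimator, and the log-data smoother is rate optimal.

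## 1 Introduction

Multiplicative volatility models split the variance of returns into a smooth scale function and a stationary GARCH component. Feng (2004) estimated the scale by a kernel method. Engle and Rangel (2008) fitted a spline and the GARCH parameters jointly by quasi-likelihood. Feng and Härdle (2020), hereafter FH20, applied a P-spline (penalized spline) smoother to the log-squared returns. They showed that its errors are exponentially mixing under several GARCH models and obtained asymptotic normality at the rate of Stone (1982). See also Hafner and Linton (2010), Jiang et al. (2021) and Li et al. (2026).

All of this theory assumes short memory. FH20 conclude by proposing extensions to the FIGARCH (Baillie et al., 1996) and the FIEGARCH (Bollerslev and Mikkelsen, 1996). Long-memory models with a changing level have been fitted by Baillie and Morana (2009) and, with a data-driven local polynomial smoother, by Letmathe et al. (2022). As far as we know, the accuracy with which their scale function can be estimated has not been determined.

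Under Gaussian long-memory errors, the optimal rate in nonparametric regression is slower than under independence, and linear smoothers attain it (Hall and Hart, 1990). We show that this picture is right for the FIGARCH's exponential counterpart but wrong for the FIGARCH itself. The table lists the exponent $a$ in the rate $n^{-a}$, under the conditions stated below.

| Errors | Minimax exponent | Log-data P-spline |
|---|---|---|
| FIGARCH, $q/(2q+1)<d<1$ | $q/(2q+1)$ | at most $d/(1+d)$ |
| FIGARCH, $1/3<d\le q/(2q+1)$ | $d$ | at most $d/(1+d)$ |
| FIEGARCH, $0<d<1/2$ | $q(1-2d)/(2q+1-2d)$ | optimal |

A FIGARCH process has rare bursts with long after-effects, which a linear smoother mistakes for changes of scale. But the bursts are observed, and the likelihood accounts for them. Only those before the start of the sample remain unknown, and they cause the second row of the table. The main technical difficulty is that the returns have infinite variance, while each conditional variance depends on the whole past of the scale function through slowly decaying weights.

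Section 2 defines the model and the estimator. The main result is stated in Section 3 and the lower bounds in Section 4. Section 5 treats the FIEGARCH, and Section 6 contains final remarks. All proofs are in the appendix.

## 2 The P-Spline-FIGARCH model

### 2.1 The multiplicative model

Let $\tau_t=(t-0.5)/n$. We observe returns

$$r_t=\sqrt{v(\tau_t)h_t}\,\varepsilon_t,\qquad t=1,\dots,n,\tag{1}$$

with i.i.d. innovations $\varepsilon_t$, $t\in\mathbb Z$, and wish to estimate $m=\ln v$. Put $z_t=\varepsilon_t^2$ and $X_t=h_tz_t$. In Sections 2 to 4,

$$h_t=1+\sum_{j\ge1}a_jX_{t-j},\qquad a_j=a_j(\theta_0),\tag{2}$$

where $\theta_0$ is unknown. Any positive intercept can be absorbed into $v$, so it is set to one. We use the stationary solution

$$h_t=1+\sum_{k\ge1}W_{t,k},\qquad W_{t,k}=\sum_{t>t_1>\dots>t_k}a_{t-t_1}z_{t_1}a_{t_1-t_2}z_{t_2}\cdots a_{t_{k-1}-t_k}z_{t_k}.\tag{3}$$

The FIGARCH has $\sum_ja_jx^j=1-(1-x)^d\phi(x)$, where $\phi$ is rational, $\phi(0)=1$, and $\phi$ has no zeros or poles in the closed unit disc. Throughout, $c$ and $C$ denote positive constants whose values may change. The following conditions are used.

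**A1.** *$m$ belongs to $\mathcal H=\{m\in C^q[0,1]:\max_{k\le q}\|m^{(k)}\|_\infty\le M\}$, where $q\ge3$.*

**A2.** *$Ez_1=1$, $0<\operatorname{var}(z_1)<\infty$ and $E(\ln z_1)^2<\infty$.*

**A3.** *$\theta_0$ is an interior point of a compact set $\Theta\subset\mathbb R^l$. The $a_j(\theta)$ are positive and three times continuously differentiable, they determine $\theta$, and the vectors $\nabla a_j(\theta_0)$ span $\mathbb R^l$. There are numbers $\rho_j\ge\max\{1,(1+c)\ln j\}$ such that, on $\Theta$, $a_j(\theta)\le Ce^{-\rho_j}$ and the derivatives of $\ln a_j(\theta)$ of orders 0 to 3 are bounded by $C\rho_j$.*

**A4.** *$\sum_ja_j\le1$ and $a_j+j|a_{j+1}-a_j|\le Cj^{-1-d}$ for some $d\in(1/3,1)$.*

**A5.** *$EW_{0,k}^{1/2}\le Ce^{-ck}$.*

For the lower bounds, A4 is specialized to the FIGARCH case.

**A4′.** *$\sum_ja_j=1$ and $a_j=c_0j^{-1-d}[1+O(j^{-1})]$ with $c_0>0$ and $d\in(1/3,1)$.*

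The bounds in A3 hold for compact FIGARCH families with positive coefficients, with $\rho_j\asymp1+\ln j$, because $\ln[j^{1+d}a_j(\theta)]$ has bounded derivatives. They hold for the GARCH(1,1) with $\rho_j\asymp j$, and then $d$ in A4 is arbitrary. Condition A5 says that the series (3) converges geometrically. It allows $EX_t=\infty$, which is always the case under A4′.

**Lemma 1.** *Under A2 to A4, each of the following implies A5:*

*i) $\sum_ja_j<1$;*

*ii) A4′ and $\sum_ja_j\ln a_j+E(z_1\ln z_1)>0$;*

*iii) A4′ and $d\ge1/2$.*

The condition in ii) is that of Douc et al. (2008). For any $d$, it is met by generalized error distributions with a small enough shape parameter. Part iii) is a translation of known results on the pinning model of statistical physics. It is included to show the scope of A5.

### 2.2 The proposed estimator

Let $\mathcal S$ be the space of splines of degree $p=q-1$ with $K$ equidistant internal knots. For $s\in\mathcal S$, let $b_1(s),\dots,b_K(s)$ be the coefficients of the truncated powers. Write

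$$f_t=f(\tau_t),\qquad\|f\|_n^2=\frac1n\sum_{t=1}^nf_t^2,\qquad\operatorname{pen}(s)=\frac\lambda n\sum_{i=1}^Kb_i(s)^2 .$$

Our $\lambda$ is the $\lambda^*$ of FH20. The P-spline smoother $S_\lambda y$ of data $y$ minimizes $\|y-s\|_n^2+\operatorname{pen}(s)$. The estimator of FH20 is $\tilde m=S_\lambda y$ with $y_t=\ln r_t^2$. It estimates $m$ up to a constant and will serve as a pilot. Define

$$\sigma_t^2(s,\theta)=e^{s_t}\Big[1+\sum_{j=1}^{t-1}a_j(\theta)e^{-s_{t-j}}r_{t-j}^2\Big].$$

The estimator $(\hat m,\hat\theta)$ is a minimizer of

$$\frac1n\sum_{t=1}^n\Big[\ln\sigma_t^2(s,\theta)+\frac{r_t^2}{\sigma_t^2(s,\theta)}\Big]+\frac12\operatorname{pen}(s)\tag{4}$$

over $\theta\in\Theta$ and those $s\in\mathcal S$ with $\|s\|_\infty\le M+1$ and $\operatorname{osc}(s-\tilde m)\le K^{-1/2}$. Here $\operatorname{osc}f=\max f-\min f$. If there is no such $s$, the estimator is arbitrary. Criterion (4) is a penalized version of that of Engle and Rangel (2008), and the pilot only restricts the region of the search.

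**A6.** *$K\asymp n^{1/(2q+1)}$ and $0\le\lambda\le CnK^{1-2q}$.*

Thus $\lambda=O[n^{2/(2p+3)}]$, the order used by FH20 under short memory. Neither choice depends on $d$.

## 3 Asymptotic properties of the estimator

Let $\delta_n=n^{-q/(2q+1)}$ and

$$x_t=\frac1{h_t}\Big(1,\ \sum_{j\ge1}\nabla a_j(\theta_0)'X_{t-j}\Big)',\qquad J=E(x_tx_t'),\qquad e_t=\frac{z_t-1}{J_{11}h_t}.$$

Here $J_{11}=Eh_t^{-2}$. The $e_t$ are stationary martingale differences with variance $\sigma_e^2=\operatorname{var}(z_1)/J_{11}$. Denote by

$$m^*(\tau)=\sum_{t=1}^nw_t(\tau)(m_t+e_t)$$

the smoother $S_{\lambda/J_{11}}$ applied to the unobservable data $m_t+e_t$.

**Theorem 1.** *Let A1 to A6 hold. The following statements are uniform in $m\in\mathcal H$.*

*i) For every $\kappa>0$, $\|\hat m-m\|_n+|\hat\theta-\theta_0|=O_p(\delta_n+n^{-d+\kappa})$.*

*Assume further that $d>q/(2q+1)$.*

*ii) For every $\tau_*\in(0,1)$,*
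$$\|\hat m-m^*\|_n+\sup_{\tau_*\le\tau\le1}|\hat m(\tau)-m^*(\tau)|=o_p(\delta_n).$$

*iii) For fixed $\tau\in(0,1]$, with $B_n=\sum_tw_t(\tau)m_t-m(\tau)$ and $V_n=\sigma_e^2\sum_tw_t(\tau)^2\asymp\delta_n^2$,*
$$[\hat m(\tau)-m(\tau)-B_n]/\sqrt{V_n}\overset{\mathcal D}\to N(0,1).$$

*iv) $\sqrt n(\hat\theta-\theta_0)\overset{\mathcal D}\to N(0,\Sigma)$, where $\Sigma$ is the lower right $l\times l$ block of $\operatorname{var}(z_1)J^{-1}$.*

By Lemma 1, the theorem covers the FIGARCH for all $d\in[1/2,1)$ and all innovations satisfying A2. It also covers the covariance stationary GARCH(1,1). Parts i), ii) and iv) remain true for any data-driven $\lambda$ in the range A6, since the bounds in their proof do not depend on $\lambda$.

Part ii) reduces the problem to P-spline regression with uncorrelated errors. The sum of autocovariances, which FH20 estimate by a lag window, is replaced by $\sigma_e^2$. For normal innovations, $\sigma_e^2$ is the inverse Fisher information for the log-scale.

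The matrix $\Sigma$ is that of the parametric quasi-likelihood estimator when $v$ is known to be constant and the infinite past is observed. It is therefore the efficiency bound under normality. No undersmoothing is required, a property of joint penalized estimation familiar from partly linear models (Heckman, 1986). Some values $d\le1/2$ are allowed, whereas the parametric central limit theorem of Robinson and Zaffaroni (2006) requires $d>1/2$. The reason is that the spline absorbs the effect of the unobserved past.

## 4 Optimality and comparison with the log-data smoother

The minimax bounds need one more condition, which the normal, $t$ and generalized error distributions satisfy.

**A7.** *The Kullback–Leibler divergence $KL(\varepsilon_1,e^{x/2}\varepsilon_1)$ is at most $Cx^2$ for $|x|\le1$.*

**Theorem 2.** *Let A1 to A3, A4′, A5 and A7 hold. With the infimum over all estimators, which may use $\theta_0$ and the law of $\varepsilon_1$,*

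*i) $\liminf_n\inf_{\bar m}\sup_{m\in\mathcal H}P(\|\bar m-m\|_n\ge c\delta_n)>0$ for some $c>0$;*

*ii) $\liminf_n\inf_{\bar m}\sup_{m\in\mathcal H}P(\|\bar m-m\|_n\ge n^{-d-\kappa})\ge1/2$ for every $\kappa>0$.*

Hence $\hat m$ has the exact minimax rate if $d>q/(2q+1)$. For smaller $d$ it has the minimax exponent, and no estimator achieves $\delta_n$ when $d<q/(2q+1)$. The next result shows that the likelihood step is needed.

**Theorem 3.** *Let A2, A3, A4′ and A5 hold. Let $\tilde m$ be the log-data P-spline smoother with arbitrary $K$ and $\lambda\ge0$, which may depend on the data. For every $m$ and every $\kappa>0$,*
$$P\Big(\min_{b\in\mathbb R}\|\tilde m-m-b\|_n\ge n^{-d/(1+d)-\kappa}\Big)\to1 .$$

The exponent $d/(1+d)$ is below the minimax exponent whenever $d<q/(q+1)$, that is $d<0.8$ for cubic splines. At $d=1/2$ and $q=4$, the two exponents are $1/3$ and $4/9$. No selection rule for the smoothing parameter can close this gap.

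## 5 The Semi-FIEGARCH model

Now replace (2) by

$$\ln h_t=\sum_{j\ge1}\beta_j(G_{t-j}-EG_1),\qquad G_t=\vartheta\varepsilon_t+\gamma|\varepsilon_t|,\tag{5}$$

where $\beta(x)=\sum_j\beta_jx^j=x(1-x)^{-d}\phi(x)$, $0<d<1/2$, and $\phi$ is as in Section 2.1. Put $\mu=EG_1/2$.

**A8.** *$A(x)=(1-x)^d+\mu x\phi(x)$ has no zeros in the closed unit disc, and the coefficients of $T(x)=x\phi(x)/A(x)$ satisfy $\operatorname{var}(G_1)\sum_jT_j^2<4$.*

This is a local invertibility condition. For $\phi\equiv1$ it holds if $0<\mu\le d$ and $\operatorname{var}(G_1)\Gamma(1-2d)/\Gamma(1-d)^2<4$, because then $1-A$ has nonnegative coefficients with sum $1-\mu$, and $0\le T_j\le\beta_j$.

**Theorem 4.** *Consider (1) and (5) under A1, A2, A7 and A8. Let $\delta_n^*=n^{-q(1-2d)/(2q+1-2d)}$.*

*i) If $K\asymp(\delta_n^*)^{-1/q}$ and $0\le\lambda\le CnK^{1-2q}$, then $\sup_{m\in\mathcal H}E\|\tilde m-E\ln z_1-m\|_n^2\le C(\delta_n^*)^2$.*

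*ii) $\liminf_n\inf_{\bar m}\sup_{m\in\mathcal H}P(\|\bar m-m\|_n\ge c\delta_n^*)>0$ for some $c>0$.*

The contrast with Theorem 1 comes from the response to a small lasting shift $b$ of $m$. In (2), the fitted log-variance changes by about $b/h_t$ for as long as the shift lasts. In (5), the volatility filter adjusts to the shift, and its trace fades like $j^{-d}$ after $j$ steps.

## 6 Concluding remarks

Minimax exponents for the scale function have been found for both long-memory extensions named in FH20. Their smoother is optimal for the FIEGARCH. For the FIGARCH it should be used as a pilot for (4), which removes the cost of long memory when $d>q/(2q+1)$.

The results have limits. Unlike the pilot, $\hat m$ needs a correctly specified family $a_j(\theta)$. Its rates are proved in probability, and the mean of the returns is taken to be zero. For $d<1/2$, A5 has been verified in the FIGARCH case only under the condition of Lemma 1 ii). The cases $d\le1/3$ and $q\le2$, and the finite sample performance, are not studied here.

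## Appendix. Technical details and proofs of results

The number $\kappa>0$ is arbitrarily small and may change from line to line. We write $A_n\preceq B_n$ if $A_n=O_p(n^\kappa B_n)$ for every $\kappa>0$. If the two sides depend on $t\le n$ or on other arguments, this refers to the supremum of their ratio. Put $N=n/K$. Let $Z_{j,k}$ be the sum of the terms of $W_{0,k}$ with $t_k=-j$, and let $Z_j=\sum_kZ_{j,k}$. The inequality $(\sum y_i)^\alpha\le\sum y_i^\alpha$, for $y_i\ge0$ and $0<\alpha<1$, is used without mention.

**Proof of Lemma 1.** Part i) follows from $EW_{0,k}=(\sum a_j)^k$. In case ii), Corollary 2 of Douc et al. (2008) and its proof give $\alpha\in(1/2,1)$ with $Ez_1^\alpha\sum a_j^\alpha<1$. The $k$-th power of this number bounds $EW_{0,k}^\alpha$.

For iii), let $\bar z_t=E(z_t\mid 1\{z_t>1\})$, which takes two positive values. Bars denote quantities built from $\bar z$. Then $\bar Z_j(x)=\sum_ke^{xk}\bar Z_{j,k}$ is the partition function of the pinning model with inter-arrival law $(a_j)$. Let $x_c=\inf\{x:\lim j^{-1}\ln\bar Z_j(x)>0\}$. Theorem 2.2 of Berger and Lacoin (2018) gives $x_c>0$ when $\sum j^{-2(1-d)}=\infty$, that is for $d\ge1/2$. Theorem 2.1 of Mourrat (2012) gives $\sum_j\bar Z_j(x)<\infty$ a.s. for $x<x_c$.

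Hence, for some $x>0$, $P(\ln\bar W_{0,k}\le-2xk)\ge1/2$ for large $k$. As a function of the bounded variables $\ln\bar z_t$, $\ln\bar W_{0,k}$ is convex. It is $\sqrt k$-Lipschitz, since its partial derivatives lie in $[0,1]$ and sum to $k$. For such a function $F$, Talagrand's (1995) inequality gives $P(F\le b)P(F\ge b+y)\le e^{-cy^2/k}$. Applying it to finite truncations, we get $P(\bar W_{0,k}>e^{-xk})\le2e^{-ck}$. As $E\bar W_{0,k}=1$, the Cauchy–Schwarz inequality yields $E\bar W_{0,k}^{1/2}\le Ce^{-ck}$. Finally $\bar W_{0,k}=E(W_{0,k}\mid\bar z)$, so A5 follows from Jensen's inequality. ◇

**Spline estimates.** Let $\|f\|^2=\int_0^1(f^2+K^{-2}f'^2)$, and let $I$ run through the knot intervals. From $\sup_I|F|\le|I|^{-1}\int_I|F|+\int_I|F'|$ and the Cauchy–Schwarz inequality we obtain, for $\|f\|\le1$ and $F\in\{1,f,f^2\}$,

$$\sum_I\Big(\sup_I|F|+\int_I|F'|\Big)\le CK,\quad\|f\|_n\le C,\quad\|f\|_\infty^2\le CK,\quad(f_t-f_{t-j})^2\le CK\min(1,j/N).\tag{A.1}$$

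Let $K\to\infty$, $K/n\to0$ and $\lambda\le CnK^{1-2q}$. By standard spline theory (de Boor, 2001), $\|\cdot\|\asymp\|\cdot\|_n$ on $\mathcal S$, and there is $s^0\in\mathcal S$ with $\|s^0-m\|_\infty+\|s^0-m\|\le CK^{-q}$. By Markov's inequality for polynomials, $|b_i(s)|$ is at most $CK^p$ times the uniform distance from $s$ to the polynomials of degree $p$ on the two intervals adjacent to knot $i$. Therefore

$$\operatorname{pen}(s)\le C\|s\|^2,\qquad\operatorname{pen}(s^0)\le CK^{-2q}.\tag{A.2}$$

In the B-spline basis, the matrix of $\|\cdot\|_n^2+\operatorname{pen}$ is thus banded with eigenvalues of order $1/K$. Its inverse decays exponentially off the diagonal (Demko et al., 1984). So the weights of $S_\lambda$ satisfy

$$|w_t(\tau)|\le CN^{-1}e^{-cK|\tau-\tau_t|},\qquad\sum_tw_t(\tau)=1,\qquad\sum_tw_t(\tau)^2\asymp N^{-1}.\tag{A.3}$$

In particular, smoothing a process with autocovariances $O(k^{-a})$, $0<a<1$, gives variance $O(N^{-a})$.

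**The error process.** Put $N_t=\min(t,N)$ and define

$$Q_t=\sum_{s\le0}a_{t-s}X_s,\qquad\nu_t=\min\Big\{1,\sum_{j\ge1}j^{-1-d}\min(1,j/N_t)X_{t-j}\Big\}.$$

Note that $\min(1,Q_t)\le C\nu_t$. Let $D_k$ be the amount by which $h_k$ decreases when all $z_s$, $s\le0$, are set to zero.

**Lemma A.1.** *Under A2 to A5:*

*i) $EX_t^\alpha<\infty$ for $0<\alpha<1$. Given $\kappa$, $ED_k^\alpha\le Ck^{-d+\kappa}$ for all $\alpha<1$ close enough to one.*

*ii) There is a stationary predictable process $R_t\ge1$ with an exponential moment and the following property. If $(\pi_j)_{j\ge0}$ are probabilities with $\pi_j\le Ce^{-\rho_j}X_{t-j}$ for $j\ge1$, then $\sum_j\pi_j\rho_j^k\le C_kR_t^k$ for all $k$, where $\rho_0=1$.*

*iii) Let $Y_t$ be $\ln h_t$ or an entry of $x_tx_t'$, centered at its mean. Then $|E(Y_0Y_k)|\le Ck^{-d+\kappa}$ and $E\max_{i\le k}(\sum_{t=1}^iY_t)^2\le Ck^{2-d+\kappa}$.*

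*iv) $E(R_t^2\nu_t)\le CN_t^{-d+\kappa}$. Moreover, $Q_t+t|Q_{t+1}-Q_t|\le\Gamma_\kappa t^{-d+\kappa}$ for all $t\ge1$, where $\Gamma_\kappa$ is an a.s. finite function of $(z_s)_{s\le0}$.*

**Proof.** i) From A5, $EW_{0,k}\le1$ and Hölder's inequality, $EW_{0,k}^\alpha\le Ce^{-ck}$. This gives the first claim. One of $k$ steps with sum $j$ has length at least $j/k$, so $EZ_{j,k}\le Ck^3j^{-1-d}$. Combining the two bounds,
$$EZ_{j,k}^\alpha\le(Ce^{-ck})^{1-\alpha}(Ck^3j^{-1-d})^{\alpha^2}.$$
Hence $EZ_j^\alpha\le Cj^{-\alpha^2(1+d)}$. The second claim follows, since $D_k$ is distributed as $\sum_{j\ge k}Z_j$.

ii) Take $R_t=\ln[e+\sum_je^{-(1-\eta)\rho_j}X_{t-j}]$ with a small $\eta>0$. By i) and A3, $Ee^{\alpha R_t}<\infty$ for $\alpha$ close to one. Since $\sum_j\pi_je^{\eta\rho_j}\le Ce^{R_t}$, Jensen's inequality gives the claim. In particular $|x_t|\le CR_t$.

iii) Suppose the $X_{t-j}$ are lowered to values $X_{t-j}^-\ge0$, which lowers $h_t$ by $D$ and changes $x_t$ to $x_t^-$. By ii) and Hölder's inequality,

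$$|x_t-x_t^-|\le\frac C{h_t}\sum_j\rho_ja_j(X_{t-j}-X_{t-j}^-)+|x_t^-|\frac D{h_t}\le CR_t\min(1,D)^{1-\kappa}.\tag{A.4}$$

Also, $\ln h_t$ changes by at most $\ln(1+D)$. Apply this with $z_s=0$ for $s\le0$. The resulting $Y_k^-$ is independent of $Y_0$, and $Y_0$ and $R_k$ have all moments. By i) and Hölder's inequality, $|E(Y_0Y_k)|=|E[Y_0(Y_k-Y_k^-)]|\le Ck^{-d+\kappa}$. Thus a sum of $k$ consecutive terms has variance $O(k^{2-d+\kappa})$. The maximal inequality follows by dyadic decomposition.

iv) We have $E\nu_t\le C\sum_j[j^{-1-d}\min(1,j/N_t)]^\alpha\le CN_t^{1-\alpha(1+d)}$. Now use Hölder's inequality. For the last claim take $\Gamma_\kappa=C\sum_{s\le0}(1-s)^{-1-\kappa}X_s$, which is finite by i). ◇

The matrix $J$ is positive definite. Indeed, suppose that $c_0'+\sum_{j\ge1}c_j'X_{t-j}=0$ a.s. If $j\ge1$ is the first index with $c'_j\ne0$, then $z_{t-j}$ is a function of its own past, which contradicts A2. Thus all coefficients of such a relation vanish, and A3 applies.

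**Derivatives of the criterion.** From here to the end of the proof of Theorem 1, A1 to A6 are assumed. Then $N\asymp K^{2q}$ and $\delta_n\asymp K^{-q}\asymp\sqrt{K/n}$. Since $qd>1$,

$$\eta_n:=\sqrt K\,N^{-d/2}+K^{-1}=O(K^{-1/2-c}).\tag{A.5}$$

Put $g=s-m$. Up to a term free of $(s,\theta)$, the average in (4) equals

$$L(g,\theta)=\frac1n\sum_t(\Delta_t+z_te^{-\Delta_t}),\qquad\Delta_t=\ln\Big[e^{g_t}+\sum_{j=1}^{t-1}a_j(\theta)e^{g_t-g_{t-j}}X_{t-j}\Big]-\ln h_t .$$

We differentiate in directions $w=(f,u)$ in $\mathcal V=(\mathcal S+\mathbb Rm)\times\mathbb R^l$. This is a Hilbert space of dimension $O(K)$ with $\|w\|^2=\|f\|^2+|u|^2$. Linear and bilinear forms carry the operator norm.

Let $\pi_0,\dots,\pi_{t-1}$ be the summands in the square bracket, normalized to sum to one, and let $\langle\cdot\rangle$ denote the mean under $\pi$. Put $U_0=f_t$ and $U_j=f_t-f_{t-j}+u'\nabla\ln a_j(\theta)$. Then

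$$\dot\Delta_t[w]=\langle U\rangle,\qquad\ddot\Delta_t[w,w]=\langle U^2\rangle-\langle U\rangle^2+\sum_{j\ge1}\pi_j\,u'\nabla^2\ln a_j(\theta)\,u.\tag{A.6}$$

Define $\ell_t[w]=(f_t,u')x_t$ and $\mathcal I[w,\tilde w]=n^{-1}\sum_t(f_t,u')J(\tilde f_t,\tilde u')'$. At the point $(0,\theta_0)$,

$$e^{-\Delta_t}=1+\bar Q_t,\quad\bar Q_t:=\frac{Q_t}{h_t-Q_t}\le Q_t,\qquad\|\dot\Delta_t-\ell_t\|^2\le CKR_t^2\nu_t.\tag{A.7}$$

To see the last bound, write $\dot\Delta_t[w]=(f_t,u')x_t^-+\sum_{j\ge1}\pi_j(f_t-f_{t-j})$, where $x_t^-$ omits the $X_s$ with $s\le0$. Apply (A.4) to the first term, and Jensen's inequality and (A.1) to the second.

**Lemma A.2.** *Let $a>0$. Uniformly over $\|g\|_\infty+|\theta-\theta_0|\le n^{-a}$, we have $\|\ddot L(g,\theta)-\mathcal I\|\preceq n^{-a}+\eta_n$ on $\mathcal V$.*

**Proof.** Let $\|w\|=1$. Then $\ddot L[w,w]=n^{-1}\sum_tH_t$, where
$$H_t=z_te^{-\Delta_t}\dot\Delta_t[w]^2+(1-z_te^{-\Delta_t})\ddot\Delta_t[w,w].$$

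We first move to the point $(0,\theta_0)$. In the stated neighborhood, for $1\le j<n$,
$$\pi_j\rho_j\le Ca_je^{\kappa\rho_j}X_{t-j}\le Ca_j^{1-\kappa}X_{t-j}\le Cn^{2\kappa}j^{-1-d}X_{t-j}.$$
Also $R_t\preceq1$. By (A.1) and Lemma A.1 ii),
$$\langle\rho U^2\rangle\preceq\Omega_t:=1+f_t^2+K\nu_t .$$
Hence $\dot\Delta_t[w]^2+|\ddot\Delta_t[w,w]|\preceq\Omega_t$.

Now differentiate along the segment from $(0,\theta_0)$ to $(g,\theta)$. The corresponding variables $\tilde U_j$ are bounded by $Cn^{-a}\rho_j$, and the derivative of $\pi_j$ is $\pi_j(\tilde U_j-\langle\tilde U\rangle)$. By (A.6) and A3, the derivatives of $\Delta_t$, $\dot\Delta_t[w]$ and $\ddot\Delta_t[w,w]$ are therefore $\preceq n^{-a}$, $n^{-a}\Omega_t^{1/2}$ and $n^{-a}\Omega_t$, respectively. Since $\sup_tQ_t<\infty$,
$$|H_t(g,\theta)-H_t(0,\theta_0)|\preceq n^{-a}(1+z_t)\Omega_t .$$
The largest average of $z_t$ over a knot interval is $O_p(1)$ by Chebyshev's inequality, as $K/N\to0$. With (A.1) and Lemma A.1 iv), this gives $n^{-1}\sum(1+z_t)\Omega_t=O_p(1)$ uniformly in $w$.

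At $(0,\theta_0)$, put $\Phi_t[w,w]=\dot\Delta_t[w]^2-\ddot\Delta_t[w,w]$. Then
$$H_t=\dot\Delta_t[w]^2+(z_t-1)\Phi_t[w,w]+z_t\bar Q_t\Phi_t[w,w].$$
The form $\Phi_t$ is predictable. Its operator norm is at most $CKR_t^2$, so its Hilbert–Schmidt norm is at most $CK^{3/2}R_t^2$. By orthogonality of martingale differences, the average of the second term is $O_p(K^{3/2}n^{-1/2})$. The average of the third is $\preceq Kn^{-d}$. Both are $O_p(K^{-1})$.

For the first term, (A.7) gives $n^{-1}\sum\|\dot\Delta_t-\ell_t\|^2\preceq\eta_n^2$. It remains to compare $n^{-1}\sum\ell_t[w]^2$ with $\mathcal I[w,w]$. The difference is a bounded linear combination of sums $n^{-1}\sum F_tY_t$, with $F\in\{1,f,f^2\}$ and $Y_t$ as in Lemma A.1 iii). The largest partial sum of $Y_t$ within any knot interval is $\preceq\sqrt KN^{1-d/2}$. Summation by parts and (A.1) bound the difference by $\preceq n^{-1}K^{3/2}N^{1-d/2}\le\eta_n$. ◇

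**Lemma A.3.** *$\|\dot L(0,\theta_0)\|=O_p(\delta_n+n^{-d+\kappa})$. If $d>q/(2q+1)$, then, uniformly for $\|w\|\le1$,*
$$-\dot L(0,\theta_0)[w]=\frac1n\sum_t(z_t-1)\ell_t[w]+\mathcal I[(Q,0),w]+o_p(n^{-1/2}).$$

**Proof.** We have
$$-\dot L(0,\theta_0)=\frac1n\sum(z_t-1)\ell_t+\frac1n\sum(z_t-1)(\dot\Delta_t-\ell_t)+\frac1n\sum z_t\bar Q_t\dot\Delta_t .$$
The first two terms are martingale averages. Their expected squared norms are $O(K/n)$ and $O(n^{\kappa-1}\eta_n^2)=o(1/n)$. The preceding proof shows that $n^{-1}\sum\dot\Delta_t[w]^2=O_p(1)$ uniformly in $w$. By the Cauchy–Schwarz inequality, the third term has norm $\preceq(n^{-1}\sum z_t^2Q_t^2)^{1/2}\preceq n^{-\min(d,1/2)}$. This proves the first claim.

Let $d>q/(2q+1)$, so that $d>3/7$. We make four successive replacements in the third term.

a) Replace $z_t$ by 1. For any fixed $C$, on the event $\{\Gamma_\kappa\le C\}$ the error is a martingale average with expected squared norm $O(Kn^{-2}\sum t^{-2d+2\kappa})=o(1/n)$.

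b) Replace $\bar Q_t$ by $Q_t/h_t$. They differ by at most $Q_t^2$, so the error is $\preceq\sqrt Kn^{-\min(2d,1)}$, which is $o_p(n^{-1/2})$.

c) Replace $\dot\Delta_t$ by $\ell_t$. By (A.7) and Lemma A.1 iv), the error is

$$\preceq\frac{\sqrt K}n\sum_tt^{-d}N_t^{-d/2}\preceq\eta_nn^{-d}+\frac{\sqrt K}n .\tag{A.8}$$

This is $o_p(n^{-1/2})$ by (A.5), since $n^{-d}\le\delta_n$.

d) Replace $x_t/h_t$, the first column of $x_tx_t'$, by its mean. Split $\{1,\dots,n\}$ into consecutive blocks, a block starting at $t$ having length $\lceil N_t\rceil$ or, for the last one, less. On such a block, the supremum and total variation of $Qf$ and of $Q$ are at most $C\Gamma_\kappa t^{-d+\kappa}\sqrt K$. By Lemma A.1 iii), the largest centered partial sum has expectation $O(N_t^{1-d/2+\kappa})$. Summation by parts gives the bound (A.8) again.

What remains is $\mathcal I[(Q,0),w]$. ◇

**Proof of Theorem 1.** *Step 1: the pilot.* Let $\zeta_t=\ln X_t-E\ln X_t$. By (A.3), $\|S_\lambda m-m\|_\infty=O(1/K)$. Treating $\ln z_t$ and $\ln h_t$ separately and using Lemma A.1 iii), we get
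$$\|S_\lambda\zeta\|_\infty\le C\sqrt K\|S_\lambda\zeta\|_n\le C\sqrt K\|S_0\zeta\|_n\preceq\eta_n .$$
Thus $\operatorname{osc}(\tilde m-m)=o_p(K^{-1/2})$. With probability tending to one, $s^0$ is feasible in (4), and for every feasible $s$ the function $g=s-m$ is within $2K^{-1/2}$ of the constant $b=g(0)$, where $|b|\le2M+1$.

*Step 2: a preliminary rate.* Define $L^\circ(b,\theta)$ like $L$, but with the stationary variables
$$\Delta_t^\circ=\ln\Big[e^b+\sum_{j\ge1}a_j(\theta)X_{t-j}\Big]-\ln h_t .$$
On the compact parameter set, $|\Delta_t^\circ|\le CR_t$. By A3 and $y/(1+y)\le y^\alpha$,
$$e^{-\Delta_t^\circ}\le C+C\sum_j\frac{a_jX_{t-j}}{1+e^{-C\rho_j}X_{t-j}}\le C+C\sum_ja_je^{C(1-\alpha)\rho_j}X_{t-j}^\alpha .$$
The right side is integrable for $\alpha$ close to one. As in Lemma A.1 iv), $\sup_\theta\sum_{j\ge t}a_j(\theta)X_{t-j}=O(t^{-c})$ a.s. Hence $|\Delta_t-\Delta_t^\circ|\le4K^{-1/2}+O(t^{-c})$ whenever $\|g-b\|_\infty\le2K^{-1/2}$. It follows that $L(g,\theta)-L^\circ(b,\theta)=O_p(n^{-c})$ uniformly over such arguments.

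Comparing $(\hat m,\hat\theta)$ with $(s^0,\theta_0)$ in (4), we find for $\hat b=\hat m(0)-m(0)$ that

$$L^\circ(\hat b,\hat\theta)\le L^\circ(0,\theta_0)+O_p(n^{-c}).\tag{A.9}$$

By the uniform ergodic theorem, $L^\circ$ converges uniformly to $E(\Delta_t^\circ+e^{-\Delta_t^\circ})$. This limit is minimal only if $\Delta_t^\circ=0$ a.s. By the argument used for $J$, that happens only at $(0,\theta_0)$. So $(\hat b,\hat\theta)$ is consistent.

Near $(0,\theta_0)$, the summands of the Hessian of $L^\circ$ are bounded by $C(1+z_t)R_t^2e^{C|\theta-\theta_0|R_t}$, which is integrable. The Hessian thus converges uniformly to a continuous limit, equal to $J$ at $(0,\theta_0)$. The gradient there is $-n^{-1}\sum(z_t-1)x_t=O_p(n^{-1/2})$. Taylor's formula in (A.9) now gives $\|\hat m-m\|_\infty+|\hat\theta-\theta_0|=o_p(n^{-a})$ for some $a>0$.

*Step 3: part i).* The form $\mathcal I$ is bounded on $\mathcal V$ and uniformly positive definite on $\mathcal S\times\mathbb R^l$. By Lemma A.2, the Hessian of (4) is bounded below by a positive constant on the segment from $(s^0,\theta_0)$ to $(\hat m,\hat\theta)$, with probability tending to one. By Lemmas A.2 and A.3, (A.2) and $\|s^0-m\|=O(\delta_n)$, the gradient of (4) at $(s^0,\theta_0)$ has norm $O_p(\delta_n+n^{-d+\kappa})$. Since (4) is no larger at $(\hat m,\hat\theta)$ than at $(s^0,\theta_0)$,
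$$\|\hat m-s^0\|+|\hat\theta-\theta_0|=O_p(\delta_n+n^{-d+\kappa}).$$

*Step 4: the expansion.* Let $d>q/(2q+1)$. Then $\|\hat m-m\|_\infty=O_p(\sqrt K\delta_n)=o_p(K^{-2})$. So the constraints are inactive with probability tending to one, and the gradient of (4) vanishes at the estimator. Expand it around $(0,\theta_0)$, using Lemma A.2 with $n^{-a}\asymp K^{-2}$. Replacing $\ddot L$ by $\mathcal I$ costs $\preceq\eta_n\delta_n$, which is $o_p(n^{-1/2})$. By Lemma A.3, uniformly over unit vectors $w=(f,u)\in\mathcal S\times\mathbb R^l$,

$$\mathcal I[(\hat m-m-Q,\hat\theta-\theta_0),w]+\operatorname{pen}(\hat m,f)=\frac1n\sum_t(z_t-1)\ell_t[w]+o_p(n^{-1/2}),\tag{A.10}$$

where $\operatorname{pen}(\cdot,\cdot)$ is the bilinear form of the penalty.

For constant $f$ the penalty vanishes, and (A.10) becomes
$$J\begin{pmatrix}n^{-1}\sum_t(\hat m_t-m_t-Q_t)\\ \hat\theta-\theta_0\end{pmatrix}=\frac1n\sum_t(z_t-1)x_t+o_p(n^{-1/2}).$$
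The martingale central limit theorem proves iv).

For $u=0$, (A.10) divided by $J_{11}$ is, up to its remainder, the normal equation of $S_{\lambda/J_{11}}$ for the data $m_t+e_t+Q_t-\chi_n$. Here $\chi_n=J_{11}^{-1}J_{1\theta}(\hat\theta-\theta_0)=O_p(n^{-1/2})$, and $J_{1\theta}$ is the rest of the first row of $J$. Hence
$$\|\hat m-m^*-S_{\lambda/J_{11}}Q+\chi_n\|=o_p(n^{-1/2}).$$
By (A.1), the same function has supremum norm $o_p(\delta_n)$. Moreover $\|S_{\lambda/J_{11}}Q\|_n\le\|Q\|_n\preceq n^{-\min(d,1/2)}$, and (A.3) gives $|S_{\lambda/J_{11}}Q|\preceq n^{-d}$ on $[\tau_*,1]$. This proves ii).

For iii), the numbers $w_t^2/\sum w_t^2$ are $O(1/N)$ and sum to one. By Lemma A.1 iii), $\sum w_t^2h_t^{-2}/\sum w_t^2\to J_{11}$ in probability. So the conditional variance of $\sum w_te_t/\sqrt{V_n}$ tends to one. Lindeberg's condition holds because the $e_t$ are identically distributed with finite variance. The martingale central limit theorem and ii) complete the proof. ◇

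**Tools for the lower bounds.** The first lemma says that a burst of size almost $n$ can be inserted without noticeably changing the law of the process. For an interval $I$ of integers, $X^I_t$ denotes $X_t$ computed with $z_s=0$ for $s\notin I$.

**Lemma A.4.** *Assume A2, A3, A4′ and A5. Let $0<\kappa<1$ and $|I|\ge cn$. There exist a sequence $z^+\ge z$, equal to $z$ outside $I$, and a time $t^+\in I$, independent of $z$, such that $X^I_{t^+}(z^+)\ge n^{1-\kappa}$ and the total variation distance between the laws of $z^+$ and $z$ tends to zero. Consequently, if $P[F_n(z^+)-F_n(z)\ge2y_n]\to1$ for some statistics $F_n$ and numbers $y_n$, then*

$$\sup_{b\in\mathbb R}P(|F_n(z)-b|<y_n)\to0.\tag{A.11}$$

**Proof.** Let $\Xi_k=\sum_{j\le k}Z_j$. Its mean is the renewal function of $(a_j)$, so $E\Xi_k\ge ck^d$. On the other hand, $\sup_kE\Xi_k^\alpha<\infty$ for all $\alpha<1$. Fix $\varsigma>1$. By Hölder's inequality,
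$$E\Xi_k^\varsigma\ge c_\alpha k^{d(\varsigma-\alpha)/(1-\alpha)}.$$
For $\alpha$ close to one and large $k$ this exceeds $k^\varsigma$. By Minkowski's inequality, $EZ_{j_0}^\varsigma>1$ for some $j_0$.

Truncating and rescaling $Z_{j_0}$, we obtain a bounded nonconstant variable $0<Z\le Z_{j_0}$ with $EZ^\varsigma=1$. Under the tilted law $Z^\varsigma dP$, $\ln Z$ has a finite positive mean $\mu_Z$. Let $k=\lceil\varsigma\ln y/\mu_Z\rceil$. By the law of large numbers, a product of $k$ independent tilted copies lies in $[y,y^{\varsigma^2}]$ with probability tending to one as $y\to\infty$. Under the original law, it therefore exceeds $y$ with probability at least $y^{-\varsigma^3}/2$.

By (3), $h_t$ dominates such a product built from $z_{t-1},\dots,z_{t-kj_0}$. Also $P(z_t\ge1)>0$. Take $y=n^{1-\kappa}$ and $\varsigma$ close to one, and choose in $I$ at least $cn/\ln n$ disjoint blocks of length $kj_0+1$. Let $\mathcal A$ be the event that $X$ at the last point of a block, computed from that block alone, is at least $y$. It is an increasing event with $P(\mathcal A)\ge n^{-1+\kappa/2}$ for large $n$.

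Choose one block uniformly and independently of $z$, and let $t^+$ be its last point. Replace its entries by a draw conditioned on $\mathcal A$. By the Harris inequality and Strassen's coupling theorem, this can be done with $z^+\ge z$. The likelihood ratio of $z^+$ to $z$ is the average of $1_{\mathcal A}/P(\mathcal A)$ over the blocks. Its variance is $O(n^{-\kappa/2}\ln n)$, which proves the first claim. Finally, uniformly in $b$,
$$P[F_n(z)<b+y_n]\le P[F_n(z^+)<b+y_n]+o(1)\le P[F_n(z)<b-y_n]+o(1).\qquad◇$$

**Lemma A.5.** *Assume A7. Under $P_i$, $i=1,2$, let $r_t=\sigma_{i,t}\varepsilon_t$. Here $\sigma_{i,t}$ is a function of $r_1,\dots,r_{t-1}$ and of an initial variable, which is independent of $(\varepsilon_t)_{t\ge1}$ and has the same law under both. Put $\Lambda_t=\ln(\sigma_{2,t}^2/\sigma_{1,t}^2)$. For $0<\eta\le1$, the total variation distance between the joint laws is at most $C\eta+P_1(\sum_t\Lambda_t^2>\eta^2)$.*

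**Proof.** Let $P_3$ use $\sigma_{2,t}$ while $\sum_{s\le t}\Lambda_s^2\le\eta^2$, and $\sigma_{1,t}$ afterwards. Then $KL(P_1,P_3)\le C\eta^2$. Also $P_3=P_2$ on $\{\sum_t\Lambda_t^2\le\eta^2\}$. Pinsker's inequality gives the claim. ◇

**Proof of Theorem 2.** i) Let $\psi\ne0$ be smooth with support in $(0,1)$. For $\omega\in\{0,1\}^K$ put

$$m_\omega(\tau)=c_1K^{-q}\sum_{i=1}^K\omega_i\psi(K\tau-i+1).\tag{A.12}$$

These functions belong to $\mathcal H$ for small $c_1$. Moreover, $\|m_\omega-m_{\omega'}\|_n^2$ is of order $c_1^2K^{-2q-1}$ times the Hamming distance. Given $(z_s)_{s\le0}$ and the earlier returns, the squared scale of $r_t$ is

$$e^{m_t}(1+Q_t)+\sum_{j<t}a_je^{m_t-m_{t-j}}r_{t-j}^2.\tag{A.13}$$

Its logarithm changes by at most $2\|m_\omega-m_{\omega'}\|_\infty$ between two hypotheses. For $K\asymp n^{1/(2q+1)}$, all divergences are therefore at most $Cc_1^2K$. The Varshamov–Gilbert bound and Fano's lemma (Tsybakov, 2009, Chapter 2) give the claim for small $c_1$.

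ii) The idea is to exchange the roles of the scale function and a part of the unobserved past. Let $I=(-2n,-n]$ and
$$\Pi(\tau)=c_0\sum_{s\in I}(n\tau+0.5-s)^{-1-d}X_s^I .$$
As $\sum_{s\in I}X_s\preceq n$, this function and its first $q$ derivatives are $\preceq n^{-d}$. Expand $Q_t$ by (3) and write $Q_t=Q_t^\circ+\Pi_t+\mathcal E_t$, where $Q_t^\circ$ collects the terms with no index in $I$.

The remainder $\mathcal E_t$ consists of an error $O(\Pi_t/n)$ from A4′ and of the terms with indices both inside and outside $I$. We separate the latter according to whether their latest index lies in $I$ or in $I'=(-n,0]$. This gives
$$|\mathcal E_t|\le C\frac{\Pi_t}n+Cn^{-1-d}\sum_{s\in I}(X_s-X_s^I)+Ct^{-d}\sum_{s\in I'}\frac{X_s-X_s^{I'}}{1-s}\preceq n^{-d}t^{-d}.$$
Indeed, by Lemma A.1 i) the two sums are $\preceq n^{1-d}$ and $\preceq n^{-d}$.

Let $\check z$ be $z$ with the entries in $I$ resampled independently, and define $\check\Pi$, $\check Q$ and $\check{\mathcal E}$ accordingly. Under $P_1$, use the past $z$ and the log-scale $m^{[1]}=\ln(1+\check\Pi)$. Under $P_2$, use the past $\check z$ and $m^{[2]}=\ln(1+\Pi)$. In each case the log-scale is independent of the stationary error process, and it lies in $\mathcal H$ with probability tending to one.

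The first terms of (A.13) under the two laws differ by
$$(\check\Pi_t-\Pi_t)Q_t^\circ+(1+\check\Pi_t)\mathcal E_t-(1+\Pi_t)\check{\mathcal E}_t,$$
which is $\preceq n^{-d}t^{-d}$ in absolute value. The factors $e^{m_t-m_{t-j}}$ differ by $\preceq n^{-d}j/n$. Thus, under $P_1$, $|\Lambda_t|\preceq n^{-d}(t^{-d}+\nu_t)$, where $\nu_t$ is taken with $N=n$. By Lemma A.1 iv), $\sum_t\Lambda_t^2\preceq n^{1-3d}$. Since $d>1/3$, Lemma A.5 shows that the distance between $P_1$ and $P_2$ tends to zero.

It remains to separate $m^{[1]}$ from $m^{[2]}$. The statistic $F_n(z)=n^{-1}\sum_t(0.5-\tau_t)\Pi_t$ is a linear combination of the $X_s^I$ with coefficients at least $cn^{-1-d}$. With $z^+$ from Lemma A.4,
$$F_n(z^+)-F_n(z)\ge cn^{-1-d}(n^{1-\kappa}-X_{t^+}),\qquad X_{t^+}=O_p(1).$$
By (A.11) and independence, $|F_n(z)-F_n(\check z)|\ge cn^{-d-\kappa}$ with probability tending to one. Since $|\ln(1+\Pi)-\Pi|\preceq n^{-2d}$, also $\|m^{[1]}-m^{[2]}\|_n\ge2n^{-d-2\kappa}$ with probability tending to one. For every estimator, therefore,
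$$\sum_{i=1}^2P_i(\|\bar m-m^{[i]}\|_n\ge n^{-d-2\kappa})\ge1-o(1).$$
Each summand is at most the supremum over $\mathcal H$ plus $o(1)$. ◇

**Proof of Theorem 3.** Linear functions are not penalized, so $\sum_t(\tau_t-0.5)(\tilde m_t-y_t)=0$ for all $K$ and $\lambda$. Put $F_n(z)=\sum_t(\tau_t-0.5)\ln X_t$. Since $\sum_t(\tau_t-0.5)=0$, the Cauchy–Schwarz inequality gives
$$\|\tilde m-m-b\|_n\ge|F_n(z)|/n\quad\text{for all }b.$$

Apply Lemma A.4 with $I=(2n/3,5n/6]$ and let $k=\lfloor n^{(1-2\kappa)/(1+d)}\rfloor$. Every summand of $F_n(z^+)-F_n(z)$ is nonnegative. For $1\le j\le k$, we have $h_{t^++j}(z^+)\ge a_jn^{1-\kappa}\ge cn^\kappa$. Hence, for large $n$,
$$F_n(z^+)-F_n(z)\ge\frac17\sum_{j=1}^k[\ln(cn^\kappa)-\ln h_{t^++j}(z)].$$
As $t^+$ is independent of $z$, $\sum_{j\le k}\ln h_{t^++j}(z)=O_p(k)$. So the right side exceeds $2k$ with probability tending to one. By (A.11), $P(|F_n(z)|\ge k)\to1$. This proves the theorem, since $\kappa$ is arbitrary. ◇

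**Proof of Theorem 4.** The choice of $K$ gives $K^{-2q}\asymp N^{2d-1}\asymp(\delta_n^*)^2$.

i) By (A.2), $\|S_\lambda m-m\|_n^2\le\|s^0-m\|_n^2+\operatorname{pen}(s^0)\le CK^{-2q}$. The $\ln z_t$ are i.i.d., and the linear process $\ln h_t$ has autocovariances $O(k^{2d-1})$. By (A.3), the variance is $O(N^{2d-1})$.

ii) Use (A.12) with this $K$. Consider two hypotheses that differ in one coordinate, and let $(g_t)$ be their difference. Take $(\varepsilon_s)_{s\le0}$ as the initial variable in Lemma A.5. If $\varepsilon_t$ is the innovation under the first hypothesis, that under the second is $\varepsilon_te^{-\Lambda_t/2}$. Hence
$$\Lambda_t=g_t-\frac12\sum_{j=1}^{t-1}\beta_jG_{t-j}\,\chi(\Lambda_{t-j}),\qquad\chi(x)=2(1-e^{-x/2}).$$

For $\eta\le1$, let $\bar\chi(x)=\chi(x)$ if $|x|\le\eta$ and $\bar\chi(x)=x$ otherwise. Then $|\bar\chi(x)-x|\le\eta|x|$. Let $\bar\Lambda$ solve the recursion with $\bar\chi$. It is square integrable, and it equals $\Lambda$ on $\{\sum\bar\Lambda_t^2\le\eta^2\}$.

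Let $\mathsf B$ be the backshift operator on sequences that vanish for $t\le0$. Add $\mu\beta(\mathsf B)\bar\Lambda$ to both sides of the recursion and invert $1+\mu\beta(x)=A(x)(1-x)^{-d}$. We obtain
$$\bar\Lambda=A(\mathsf B)^{-1}(1-\mathsf B)^dg-T(\mathsf B)[(G/2-\mu)\bar\chi(\bar\Lambda)]-\mu T(\mathsf B)[\bar\chi(\bar\Lambda)-\bar\Lambda].$$
The first bracket is a martingale difference sequence. The functions $1/A$ and $T$ are bounded on the unit disc. So $\Psi=(E\sum_{t\le n}\bar\Lambda_t^2)^{1/2}$ satisfies
$$\Psi\le C\|(1-\mathsf B)^dg\|_{\ell^2}+\Big\{\frac{1+\eta}2\Big[\operatorname{var}(G_1)\sum_jT_j^2\Big]^{1/2}+C\eta\Big\}\Psi .$$
By A8, the factor in braces is bounded away from one for small $\eta$. By Parseval's identity and Hölder's inequality,
$$\Psi\le C\|g\|_{\ell^2}^{1-d}\|(1-\mathsf B)g\|_{\ell^2}^d\le Cc_1K^{-q}N^{1/2-d}\le Cc_1 .$$

Choose first $\eta$ and then $c_1$ small. By Lemma A.5 and Markov's inequality, any two neighboring hypotheses are within total variation distance $1/2$. By Assouad's lemma (Tsybakov, 2009, Chapter 2), every estimator of $\omega$ has expected Hamming loss at least $K/4$ for some $\omega$. This loss is then at least $K/8$ with probability at least $1/7$. Applying this to the element of (A.12) nearest to $\bar m$ proves ii). ◇
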